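# SHARP APPROXIMATION THRESHOLDS FOR TWO MODELS OF SEQUENTIAL STOCHASTIC ASSIGNMENT WITH TIME-DEPENDENT RANDOM SUCCESS RATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the sequential stochastic assignment problem, each of $n$ tasks must be given on arrival to a different one of $n$ workers. We ask what fraction of the optimal expected reward a polynomial-time policy can guarantee when the success rates are random, change over time, and have no fixed order. Rewards are nonnegative and distributions are finitely supported. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we determine this threshold in two models. It is $1-1/e$ when the periods are independent, with arbitrary explicitly listed dependence within each period. It is $1/2$ when the data evolve on an explicitly listed scenario tree and each worker's reward process is a submartingale. The upper bound $1/2$ holds already for martingale success rates and deterministic tasks. For unrestricted scenario trees we place the threshold between $1/e$ and $1/2$.

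*Keywords:* Sequential stochastic assignment; online perfect matching; approximation threshold; martingale

2020 Mathematics Subject Classification: Primary 90C40; Secondary 68W25, 68Q17

## 1. Introduction

The sequential stochastic assignment problem (SSAP) of Derman, Lieberman, and Ross [7] has $n$ workers with success rates $p_1,\dots,p_n$. Tasks with independent and identically distributed (i.i.d.) values $X_1,\dots,X_n$ arrive one at a time. Each task must be given at once to an unused worker, and giving task $t$ to worker $i$ earns $X_tp_i$. The optimal policy compares the task with breakpoints that do not depend on the rates, and so determines the rank of the worker to use.

This solution survives several changes to the model. Kennedy [10] allowed dependent tasks, and Khatibi *et al.* [11] studied rates that are random but constant in time. Baharian, Khatibi, and Jacobson [3] let the rates change at every arrival, as asset prices do in a changing economy. They showed that breakpoints remain optimal for martingale rates that keep a fixed order. For unordered rates with distinct distributions they solved problems with two and three workers, and reported finding no pattern that continues to larger $n$.

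When tasks may be rejected, the problem becomes online Bayesian matching. For independent periods, Papadimitriou *et al.* [13] showed that approximating the optimal policy within some constant is PSPACE-hard, and gave a polynomial-time policy with ratio $0.51$. The ratio was raised to $1-1/e$ in [4], to $0.652$ in [12], and to $0.678$ in [5]. Teng and Yang [16] proved APX-hardness for i.i.d. arrivals. The online rounding schemes of [12] and [9] also apply to scenario trees, where the latter gives ratio $0.68$. We know of no matching upper bound for any of these ratios. Without rejection, Chang *et al.* [6] obtained half of the offline optimum for i.i.d. arrivals.

The policies that use rejection do not carry over to the SSAP, where even a worthless task consumes a worker. Comparison with the offline optimum also fails once the distributions depend on time. Suppose that only the last task has value, and that it suits one uniformly random worker, who is identified only then. Every policy earns $1/n$ of the offline optimum.

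We therefore compare with the optimal policy. For nonnegative, finitely supported data we prove the following, where the upper bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

- With independent periods, ratio $1-1/e-\varepsilon$ is attainable in polynomial time for every fixed $\varepsilon>0$, and $1-1/e+\varepsilon$ is not (Theorems 1 and 2). The policy covers model III of [3] for every $n$, even with distributions that change over time.
- On an explicit scenario tree with submartingale rewards, ratio $(n+1)/(2n)$ is attainable, and $1/2+\varepsilon$ is not (Theorems 3 and 4). The hard instances have martingale rates. Thus, removing the fixed order from the martingale model of [3] turns an exactly solvable problem into one that is hard to approximate beyond one half.
- On an arbitrary explicit scenario tree, ratio $1/e$ is attainable (Theorem 5). Here we do not determine the threshold.

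Section 2 defines the three models and gives the policies and the hardness proofs. Section 3 concludes with the questions that remain.

## 2. Model description

The state of the economy is a finite Markov chain $Z_1,\dots,Z_n$ whose transition probabilities may depend on time. The task value $X_t\ge0$ is a function of $(t,Z_t)$. Given the path of the economy, the rates $p_t(i)\ge0$ are independent, with finitely supported laws that depend on $(t,Z_t,i)$. All data are rational and explicitly listed. Taking these laws to be point masses gives any listed joint distribution of the task value and the rates.

In period $t$ the decision maker observes $Z_t$ and the rates, and must give the task to one of the $k_t:=n-t+1$ unused workers. Worker $i$ earns $W_t(i):=X_tp_t(i)$. Let $\mathrm{OPT}$ be the largest expected total reward of any policy.

A policy is *efficient* if it is an algorithm, allowed to toss coins of rational bias, whose total running time is polynomial in the size of the instance. It has *ratio* $\rho$ in a model if its expected reward is at least $\rho\,\mathrm{OPT}$ on every instance. The *threshold* of a model is the supremum of the constant ratios of efficient policies. We consider three models.

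A. The states $Z_1,\dots,Z_n$ are independent.

B. The economy is a *scenario tree*: $Z_t$ determines the earlier states and the rates in period $t$. Moreover, $(W_t(i))_{t\le n}$ is a submartingale with respect to the economy for each $i$.

C. The economy is a scenario tree, with no further condition on the rewards.

A tree is listed node by node, so model C does not contain model A as far as running time is concerned.

### 2.1. Model A

We start from the method of [4] and [5], in which workers bid according to a linear program and are discarded at random to preserve its marginals. The availability constraint in that program comes from [13] and [17]. Without rejection, the workers held for future bids must always fit among the $k_t$ that remain. Concentration ensures this when $k_t$ is large, but the last few periods may carry most of the reward.

As in [1], we treat large capacities in expectation and small ones exactly. In our setting the value of the last periods depends on which valuable workers survive together. We therefore prescribe the joint evolution of a bounded set of workers. The main point of the proof is to do this while keeping the other workers negatively dependent given the whole trajectory of that set.

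**Theorem 1.** *For every fixed $\varepsilon>0$, model A has an efficient policy with ratio $1-1/e-\varepsilon$.*

*Proof.* Choose $\delta\le\min\{\varepsilon/7,1/10\}$ with $1/\delta$ an integer, and set
$$m_0=1,\qquad m_{l+1}=4m_l2^{m_l}/\delta^4 .$$
For a set $S$ of workers, let $V(S)$ be the optimal expected reward in the last $|S|$ periods when $S$ is the unused set. For bounded $|S|$, backward induction finds $V(S)$ and an optimal policy in polynomial time. We may thus assume that $n>m_{1/\delta}$.

*Step 1: a linear program.* Fix $0\le l<1/\delta$ and write $m=m_l$, $M=m_{l+1}$, and $T=n-M$. Fix a set $C$ of $m$ workers, called the *core*, and call the other workers *ordinary*. For $c\subseteq C$, let $S(c)$ maximize $V(S)$ over the sets with $|S|=m$ and $S\cap C\subseteq c$. Put $f(c)=V(S(c))$.

Write $P_t(z)=\mathbb P(Z_t=z)$ and
$$P_t(z,u)=\mathbb P\big(Z_t=z,\ (W_t(j))_{j\in C}=u\big),\qquad P_{t,i}(z,w)=\mathbb P(Z_t=z,\ W_t(i)=w).$$
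The program has the following nonnegative variables, where $i$ is ordinary and $j\in c\subseteq C$.

- For $t\le T+1$, $\mu_t(c)$ stands for the probability that $c$ is the unused part of the core at the start of period $t$, and $y_t(i)$ for the probability that $i$ is then unused.
- For $t\le T$, $a_t(c,j,z,u)$ stands for the probability that the unused part of the core is $c$, the state and core rewards are $(z,u)$, and task $t$ goes to $j$.
- For $t\le T$, $x_t(i,z,w)$ stands for the probability that $Z_t=z$, $W_t(i)=w$, and task $t$ goes to $i$.

Put $a_t(c,j)=\sum_{z,u}a_t(c,j,z,u)$ and $x_t(i)=\sum_{z,w}x_t(i,z,w)$. We maximize
$$\Phi=\sum_{t\le T}\Phi_t+\sum_c f(c)\mu_{T+1}(c),\qquad \Phi_t=\sum_{c,j,z,u}u_j\,a_t(c,j,z,u)+\sum_{i,z,w}w\,x_t(i,z,w),$$
subject to the following constraints for $t\le T$:
$$\mu_1(c)=\mathbf 1\{c=C\},\qquad \mu_{t+1}(c)=\mu_t(c)-\sum_{j\in c}a_t(c,j)+\sum_{j\in C\setminus c}a_t(c\cup\{j\},j),\tag{1}$$
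$$\sum_{j\in c}a_t(c,j,z,u)\le\mu_t(c)P_t(z,u),\qquad x_t(i,z,w)\le y_t(i)P_{t,i}(z,w),\tag{2}$$
$$\sum_{c,j,u}a_t(c,j,z,u)+\sum_{i,w}x_t(i,z,w)\le P_t(z),\tag{3}$$
$$y_1(i)\le1,\qquad y_{t+1}(i)\le y_t(i)-x_t(i),\qquad \sum_i y_t(i)\le k_t,\tag{4}$$
$$\sum_{s\le T}\sum_{z,w}w\,x_s(i,z,w)\le 2\Phi/M .\tag{5}$$
There are polynomially many pairs $(l,C)$, and each program has polynomial size. We solve them all and keep the best solution.

This solution has $\Phi\ge(1-2\delta)\mathrm{OPT}$. To see this, rank the workers in decreasing order of their expected rewards under an optimal policy. The intervals $(m_l,m_{l+1}]$ are disjoint. Hence, for some $l$, the reward of the workers ranked in $(m,M]$ plus the reward of the periods with $k_t\in(m,M]$ is at most $2\delta\,\mathrm{OPT}$.

Let $C$ consist of the first $m$ workers. Give the variables their stated meanings under the optimal policy, except that $x=0$ for the workers ranked in $(m,M]$. Constraints (1), (3), and (4) clearly hold. Constraint (2) holds because the data of period $t$ are independent of the unused set. The last $m$ periods earn at most $\sum_cf(c)\mu_{T+1}(c)$, so $\Phi\ge(1-2\delta)\mathrm{OPT}$. Finally, a worker ranked after $M$ earns at most $\mathrm{OPT}/M\le2\Phi/M$, which gives (5).

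*Step 2: adjusting the solution.* Let
$$H=\Big\{t\le T:\ \sum_{c,j}a_t(c,j)>\delta\Big\}.$$
By (1), $\sum_{t,c,j}a_t(c,j)=m-\sum_c|c|\mu_{T+1}(c)\le m$, so $|H|\le m/\delta$. By (3), $\sum_ix_t(i)\le1$. Hence the set $B$ of ordinary workers with $\sum_{t\in H}x_t(i)>\delta^2$ has at most $m/\delta^3$ members. The *reserve* $R=\bigcup_cS(c)\setminus C$ has at most $m2^m$ members.

Set $x$ and $y$ to zero on $B\cup R$. This preserves (1)–(4), and by (5) it lowers the objective by at most
$$(m/\delta^3+m2^m)\,2\Phi/M\le\delta\Phi .$$
From now on the notation refers to the modified solution, so that $\Phi\ge(1-3\delta)\mathrm{OPT}$.

Put $\gamma=1-4\delta$ and
$$\hat y_t(i)=\gamma\Big(y_t(i)+\frac1\delta\sum_{s\in H,\ s\ge t}x_s(i)\Big).$$
Then $\hat y_1(i)\le\gamma(1+\delta)\le1$. For $t\le T$ we have $|H|/\delta\le\delta M\le\delta k_t$, and therefore
$$\sum_i\hat y_t(i)\le(1-3\delta)k_t,\qquad \hat y_t(i)-\hat y_{t+1}(i)\ge\begin{cases}\gamma x_t(i),&t\notin H,\\ \gamma x_t(i)/\delta,&t\in H.\end{cases}\tag{6}$$

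*Step 3: an auxiliary process.* We define sets $c_t\subseteq C$ and sets $A_t$ of ordinary workers. Start with $c_1=C$, and put each $i$ in $A_1$ independently with probability $\hat y_1(i)$. Write
$$\alpha_t(c,j)=\frac{a_t(c,j)}{\mu_t(c)}\quad(j\in c),\qquad \alpha_t(c,0)=1-\sum_{j\in c}\alpha_t(c,j).$$
Zero denominators, here and below, occur only on null events. In period $t\le T$, suppose that $c_t=c$, $Z_t=z$, and the core rewards are $u$. Use fresh coins to carry out four operations.

(a) At most one core worker bids, and it is $j$ with probability $a_t(c,j,z,u)/(\mu_t(c)P_t(z,u))$. Independently, each $i\in A_t$ with $W_t(i)=w$ bids with probability $\gamma x_t(i,z,w)/(\hat y_t(i)P_{t,i}(z,w))$. The value of a bid is the bidder's current reward.

(b) Take the highest bid, breaking ties by index. If it comes from the core, accept it with probability $1-\delta$. If it comes from an ordinary worker, accept it with probability $1$ when $t\in H$ and with probability $\alpha_t(c,0)$ when $t\notin H$. Let $I_t$ be the accepted worker, with $I_t=0$ if there is none. Write $\beta_i=\mathbb P(I_t=i\mid c_t,A_t)$ and $\beta=\sum_{j\in c}\beta_j$.

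(c) If $I_t\in C$, set $J_t=I_t$. Otherwise set $J_t=j\in c$ with probability $(\alpha_t(c,j)-\beta_j)/(1-\beta)$, and $J_t=0$ with probability $\alpha_t(c,0)/(1-\beta)$. Put $c_{t+1}=c\setminus\{J_t\}$.

(d) For $i\in A_t$, let $\pi_i=\mathbb P(I_t=i\mid c_t,A_t,J_t)$. Put each $i\in A_t\setminus\{I_t\}$ in $A_{t+1}$ independently with probability $b_i$, where
$$(1-\pi_i)\,b_i=\hat y_{t+1}(i)/\hat y_t(i).$$

We check that these operations are well defined. The probabilities in (a) are valid by (2). Given $(c_t,A_t)$, core worker $j$ bids with probability $\alpha_t(c,j)$, so $\beta_j\le(1-\delta)\alpha_t(c,j)$. Thus (c) is valid, and
$$1-\beta\ge\max\{\delta,\alpha_t(c,0)\},\qquad \mathbb P(J_t=j\mid c_t,A_t)=\alpha_t(c,j)\quad(j\in c\cup\{0\}).\tag{7}$$
For $i\in A_t$, operation (c) gives
$$\mathbb P(I_t=i,\ J_t=j\mid c_t,A_t)\le\frac{\beta_i\,\alpha_t(c,j)}{1-\beta},$$
so $\pi_i\le\beta_i/(1-\beta)$. Worker $i$ bids with probability $\gamma x_t(i)/\hat y_t(i)$. By (b) and (7), $\pi_i$ is at most this probability when $t\notin H$, and at most $1/\delta$ times it when $t\in H$. In both cases (6) gives $\pi_i\le1-\hat y_{t+1}(i)/\hat y_t(i)$. Hence $b_i$ can be taken in $[0,1]$.

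The numbers $\beta_i$ and $\pi_i$ are computable in polynomial time. Indeed, given $(c_t,A_t,Z_t)$, the core's bid and the ordinary bids are independent and have explicit finite laws.

*Step 4: negative dependence.* Let $\mathcal F_t$ be the history before period $t$, including $(c_t,A_t)$, and let $J=(J_1,\dots,J_T)$. By (7) and the independence of the periods, the law of $J_t$ given $\mathcal F_t$ depends only on $c_t$. This has three consequences:

- $(c_t)$ is a Markov chain, and by (1) the law of $c_t$ is $\mu_t$;
- $A_1$ is independent of $J$;
- given $(\mathcal F_t,J_t)$, the set $A_{t+1}$ is independent of $(J_{t+1},\dots,J_T)$.

Iterating (d) now gives, for $s\le t$,
$$\mathbb P(i\in A_t\mid\mathcal F_s,J)=\mathbf 1\{i\in A_s\}\frac{\hat y_t(i)}{\hat y_s(i)},\qquad \mathbb P(i\in A_t\mid J)=\hat y_t(i).\tag{8}$$
We claim that
$$\mathbb E\Big[\prod_{i\in A_t}(1+\theta_i)\ \Big|\ J\Big]\le\prod_i\big(1+\theta_i\hat y_t(i)\big)\tag{9}$$
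whenever the numbers $\theta_i$ are all in $[-1,0]$ or all nonnegative.

Equality holds for $t=1$. For the induction step we may assume, by continuity, that every $\theta_i>-1$. Put $\eta_i=\theta_ib_i$. With all sums and products on the right taken over $A_t$,
$$\begin{aligned}
\mathbb E\Big[\prod_{i\in A_{t+1}}(1+\theta_i)\ \Big|\ \mathcal F_t,J\Big]
&=\Big(1-\sum_i\frac{\pi_i\eta_i}{1+\eta_i}\Big)\prod_i(1+\eta_i)\\
&\le\prod_i\big(1+(1-\pi_i)\eta_i\big)
=\prod_i\Big(1+\theta_i\frac{\hat y_{t+1}(i)}{\hat y_t(i)}\Big).
\end{aligned}$$
The inequality is $1+\sum r_i\le\prod(1+r_i)$, which holds for numbers $r_i\ge-1$ of a common sign. The induction hypothesis completes the proof of (9).

*Step 5: overflow.* Let $O_t$ be the event that $|A_s|>(1-\delta)k_s$ for some $s\le t$. Apply (9) at time $s\le T$ with every $\theta_i=\delta$. By (6),
$$\mathbb E\big[(1+\delta)^{|A_s|}\mid J\big]\le e^{\delta(1-3\delta)k_s}.$$
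If instead we let one $\theta_i$ tend to infinity and divide by it, we obtain
$$\mathbb E\big[\mathbf 1\{i\in A_s\}(1+\delta)^{|A_s|-1}\mid J\big]\le\hat y_s(i)\,e^{\delta(1-3\delta)k_s}.$$
We have $(1-\delta)\log(1+\delta)\ge\delta-\frac32\delta^2$. By Markov's inequality, the probability that $|A_s|>(1-\delta)k_s$ is therefore at most $2e^{-\delta^2k_s}$. This holds both given $J$ and given $J$ together with $i\in A_s$.

Since $M\ge8/\delta^4$,
$$\sum_{k>M}2e^{-\delta^2k}\le2\delta^{-2}e^{-\delta^2M}\le\delta .$$
A union bound and (8) now yield, for $t\le T$,
$$\mathbb P(O_t\mid J)\le\delta,\qquad \mathbb P(O_t,\ i\in A_t)\le\delta\,\hat y_t(i).\tag{10}$$

*Step 6: the policy and its reward.* Run the auxiliary process on the observed data. In a period $t\le T$ in which $O_t$ has not occurred, give the task to $I_t$ if $I_t\ne0$. If $I_t=0$, give it to an unused worker outside $C\cup R\cup A_t$. Such a worker exists because
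$$|C\cup R\cup A_t|\le m+m2^m+(1-\delta)k_t<k_t .$$
Until overflow occurs, all members of $c_t\cup R\cup A_t$ are thus unused at the start of period $t$. After overflow, assign arbitrarily, while the auxiliary process continues for the analysis. If $O_T$ does not occur, spend the next $M-m$ tasks on the unused workers outside $S(c_{T+1})$, and then act optimally.

Fix $t\le T$, a state $z$, and $v\ge0$, and put
$$q_0=\frac1{P_t(z)}\sum_{c,j,u:\,u_j>v}a_t(c,j,z,u),\qquad q_i=\frac{\gamma}{P_t(z)}\sum_{w>v}x_t(i,z,w).$$
Then $q:=q_0+\sum_iq_i\le1$ by (3). Given $\mathcal F_t$ and $Z_t=z$, the core bids more than $v$ with a probability $g(c_t)$ whose mean is $q_0$. Since $Z_t$ is independent of $\mathcal F_t$, the probability given $Z_t=z$ that no bid exceeds $v$ is
$$\mathbb E\Big[(1-g(c_t))\prod_{i\in A_t}\Big(1-\frac{q_i}{\hat y_t(i)}\Big)\Big]\le(1-q_0)\prod_i(1-q_i)\le e^{-q}\le1-\Big(1-\frac1e\Big)q .$$
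The first inequality uses (9) and the fact that $c_t$ is a function of $J$. Integrating over $v$ and averaging over $z$ shows that the highest bid has mean at least $(1-1/e)\gamma\Phi_t$.

Two losses remain to be bounded. Given $\mathcal F_t$, the expected bid of the core is a function of $c_t$, and that of an ordinary worker $i$ is a constant times $\mathbf 1\{i\in A_t\}$. The sum of all bids has mean at most $\Phi_t$.

The first loss comes from refusals in (b). Refused core bids cost at most a fraction $\delta$ of the core's expected bid. Ordinary bids are refused only when $t\notin H$. In that case $\mathbb E[1-\alpha_t(c_t,0)]\le\delta$, and the event $\{i\in A_t\}$ is independent of $c_t$ by (8). So refusals cost at most $\delta\Phi_t$ in total.

The second loss comes from overflow. Since $O_t\in\mathcal F_t$, (10) shows that the bids made on $O_t$ have total expected value at most $\delta\Phi_t$.

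Period $t$ therefore earns at least $((1-1/e)\gamma-2\delta)\Phi_t$. By (10), the last $m$ periods earn at least $(1-\delta)\sum_cf(c)\mu_{T+1}(c)$. The expected total reward is at least
$$(1-1/e-5\delta)\Phi\ge(1-1/e-5\delta)(1-3\delta)\,\mathrm{OPT}\ge(1-1/e-7\delta)\,\mathrm{OPT}.\qquad\square$$

The matching upper bound follows directly from the hardness of maximum coverage. Feige [8, Theorem 5.3 and its proof] showed the following for every $\varepsilon>0$. Given subsets of a finite set and an integer $k$, it is NP-hard to distinguish the case in which some $k$ subsets cover everything from the case in which any $k$ subsets cover at most a fraction $1-1/e+\varepsilon$.

**Theorem 2.** *For every $\varepsilon>0$, it is NP-hard to distinguish instances of model A with $\mathrm{OPT}=1$ from those with $\mathrm{OPT}\le1-1/e+\varepsilon$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the threshold of model A is $1-1/e$.*

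*Proof.* Take one worker for each subset. The task in the period with $k_t=k$ has value $1$, and all other tasks have value $0$. The state in that period is a uniformly random element. A worker's rate is then $1$ if its subset contains that element and $0$ otherwise. Exactly $k$ workers remain when the element is drawn, so $\mathrm{OPT}$ is the largest fraction covered by $k$ subsets.

The total reward lies in $\{0,1\}$. Repeated simulation of an efficient policy with a constant ratio above $1-1/e+\varepsilon$ would therefore separate the two cases with bounded error. Theorem 1 gives the lower bound on the threshold. $\square$

**Remark 1.** With rejection, ratio $0.678>1-1/e$ is attainable for independent periods with listed joint distributions [5]. Under the assumption of Theorem 2, compulsory assignment thus makes approximation strictly harder.

### 2.2. Model B

Model B includes martingale rates, with arbitrary dependence between workers and arbitrary crossings, whenever the task values are deterministic and nondecreasing. Waiting never lowers a worker's expected reward, but one worker must be given up in each period.

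Both the policy and the hardness proof rest on the polynomial
$$h_k(\ell)=\frac{\ell}{k}-\frac{\ell(\ell-1)}{2k^2}.$$
Since $h_k(\ell+1)-h_k(\ell)=(k-\ell)/k^2$, the function $h_k$ is nondecreasing on $\{0,\dots,k+1\}$, and
$$h_k(k)=h_k(k+1)=\frac{k+1}{2k}.$$
Let $k\ge2$ and $0\le\ell\le k$, and let $N$ be binomial with parameters $\ell$ and $1-1/k$. Then
$$\mathbb E\,h_{k-1}(\min\{N,k-1\})=\mathbb E\,h_{k-1}(N)=h_k(\ell).\tag{11}$$
The first equality holds because $h_{k-1}(k)=h_{k-1}(k-1)$. The second follows from $\mathbb EN=\ell(1-1/k)$ and $\mathbb E[N(N-1)]=\ell(\ell-1)(1-1/k)^2$.

For any scenario tree, consider the linear program
$$\text{maximize}\quad\mathbb E\sum_{t,i}W_t(i)\,x_t(i),\tag{12}$$
where $x_t(i)$ is now a function of $Z_t$, and the matrix $(x_t(i))$ must be doubly stochastic along every path. The program has polynomial size. Its value is at least $\mathrm{OPT}$, because every deterministic policy gives a feasible solution. Fix an optimal solution and put $y_t(i)=1-\sum_{s<t}x_s(i)$. Then $y_t$ is known before period $t$, and $\sum_iy_t(i)=k_t$.

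**Theorem 3.** *Model B has an efficient policy whose expected reward is at least $\frac{n+1}{2n}\,\mathrm{OPT}$.*

*Proof.* Place $n$ numbered tokens on the workers independently and uniformly. A worker may receive several. In period $t<n$, proceed as follows.

1. Remove each token on worker $i$ independently with probability $x_t(i)/y_t(i)$.
2. If $k_t$ tokens remain, remove the one with the largest number.
3. Give the task to an unused worker who holds no token.

By induction, the number $L_t$ of tokens at the start of period $t$ is at most $k_t$, and all tokens lie on unused workers. The third operation is therefore always possible. The last task goes to the last worker.

Condition on the path of the economy. We claim that, given $L_t$, the locations of the tokens, listed in order of their numbers, are independent with law $y_t/k_t$. This holds for $t=1$. A token with this law survives the first operation with probability $1-1/k_t$, and given survival its location has law $y_{t+1}/k_{t+1}$. The second operation ignores locations. This proves the claim.

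It also shows that $L_{t+1}=\min\{N,k_t-1\}$, where, given $L_t$, the variable $N$ is binomial with parameters $L_t$ and $1-1/k_t$. By (11),
$$\mathbb E\,h_{k_t}(L_t)=h_n(n)=\frac{n+1}{2n}\qquad(1\le t\le n).$$
By Bonferroni's inequality and $y_t(i)\le1$, the probability given $L_t$ that worker $i$ holds a token is at least
$$L_t\frac{y_t(i)}{k_t}-\binom{L_t}{2}\frac{y_t(i)^2}{k_t^2}\ge y_t(i)\,h_{k_t}(L_t).$$
Let $\xi_t(i)$ indicate that $i$ is unused at the start of period $t$. We have shown that, on every path,
$$\mathbb E[\xi_t(i)\mid Z_1,\dots,Z_n]\ge\frac{n+1}{2n}\,y_t(i).\tag{13}$$

Put $D_t(i)=\mathbb E[W_t(i)-W_{t-1}(i)\mid Z_{t-1}]\ge0$. Summation by parts shows that the value of (12) is
$$\sum_i\mathbb E\Big[W_1(i)+\sum_{t=2}^ny_t(i)D_t(i)\Big].$$
The indicator $\xi_t(i)$ depends only on $Z_{t-1}$ and earlier coins. Hence the expected reward of the policy is the same expression with $\xi_t(i)$ in place of $y_t(i)$. All terms are nonnegative, so (13) proves the theorem. $\square$

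We next construct instances in which an efficient policy can do essentially no better than holding independent tokens. The reduction adapts Feige's multi-prover construction [8]. The new feature is that the covering test is revealed gradually, so that workers must be given up while it is still incomplete.

We use the hardness of label cover, which follows from the PCP theorem [2] and parallel repetition [14]. An instance is a simple bipartite graph $(V,U,E)$, in which all vertices of $V$ have the same positive degree, together with a map $\phi_e:\Sigma\to\Gamma$ for each edge $e$. A labelling $\lambda$ takes values in $\Sigma$ on $V$ and in $\Gamma$ on $U$. It satisfies $e=(v,u)$ if $\phi_e(\lambda(v))=\lambda(u)$. For every $\eta>0$ there are fixed alphabets $\Sigma,\Gamma$ for which it is NP-hard to distinguish two cases: some labelling satisfies every edge, or every labelling satisfies at most a fraction $\eta$ of the edges.

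**Theorem 4.** *For every $\varepsilon>0$, it is NP-hard to distinguish instances of model B with $\mathrm{OPT}=1$ from those with $\mathrm{OPT}\le1/2+\varepsilon$. This holds even if the rates are martingales in $[0,1]$ and the task values are $0,\dots,0,1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the threshold of model B is $1/2$.*

*Proof.* Choose an integer $K\ge2$, then an integer $D$, and then $\eta>0$, so that
$$\frac1{2K}+\frac KD+K^2D^2\eta\le\varepsilon .$$
Take a label cover instance for this $\eta$. By passing to disjoint copies we may assume that $|V|>K$. The workers are the pairs $(v,a)\in V\times\Sigma$.

Nature draws a uniform edge $e_1=(v_1,u)$, and then independent uniform edges $e_j=(v_j,u)$ at $u$ for $j=2,\dots,K$. Given $u$, these $K$ edges are i.i.d., and each $v_j$ is uniform on $V$. For each $b\in\Gamma$, nature also draws an independent uniform permutation $\sigma_b$ of $\{1,\dots,K\}$. Define
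$$\operatorname{rank}(v,a)=\min\{\sigma_{\phi_{e_j}(a)}(j):\ v_j=v\},\qquad\min\emptyset=\infty .$$

Nothing is revealed while $k_t>|V|$. The edges are revealed in the period with $k_t=|V|$. For $k=K,K-1,\dots,2$, the set of workers of rank $k$ is revealed in the period with $k_t=k$. The state $Z_t$ records everything revealed so far, and
$$p_t(i)=\mathbb P(\operatorname{rank}(i)=1\mid Z_t).$$
These rates are martingales. With task values $0,\dots,0,1$, the rewards are submartingales, and a policy earns $1$ exactly when its last worker has rank $1$. There are at most $|E|^K(K!)^{|\Gamma|}$ outcomes, so the instance can be built in polynomial time.

Suppose first that a labelling $\lambda$ satisfies every edge. Keep the workers $(v,\lambda(v))$ until the edges are revealed. Their finite ranks all come from the single permutation $\sigma_{\lambda(u)}$. These ranks are therefore distinct, and one of them is $1$. From then on, whenever $k\ge2$ workers remain, at least one of them has rank at least $k$, and this has already been revealed. Giving the task to such a worker in every period leaves the worker of rank $1$ for last. Hence $\mathrm{OPT}=1$.

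Suppose now that every labelling satisfies at most a fraction $\eta$ of the edges, and consider a deterministic policy. The workers unused when the edges are revealed form a fixed set $\{(v,a):a\in\Lambda(v)\}$, where $\sum_v|\Lambda(v)|=|V|$. Call them the *retained* workers. Say that indices $j\ne j'$ *clash* if $\phi_{e_j}(\Lambda(v_j))$ and $\phi_{e_{j'}}(\Lambda(v_{j'}))$ intersect.

To bound the probability of a clash, construct a random labelling. Label each $v\in V$ by a uniform element of $\Lambda(v)$. For each vertex of $U$, independently choose a uniform incident edge $e'$, with endpoint $v'\in V$, and a uniform $a'\in\Lambda(v')$, and use the label $\phi_{e'}(a')$. Use arbitrary labels when a list is empty.

The expected fraction of satisfied edges is at least $D^{-2}$ times the probability that indices $1$ and $2$ clash and both their lists have size at most $D$. That probability is thus at most $D^2\eta$. Also, $\mathbb P(|\Lambda(v_j)|>D)\le1/D$ by Markov's inequality. Hence
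$$\mathbb P(\text{some pair clashes})\le K/D+K^2D^2\eta.\tag{14}$$

Condition on edges with no clash. A retained worker $(v,a)$ of finite rank has $v=v_j$ for exactly one $j$, since a repeated vertex gives a repeated edge and hence a clash. Group these workers by the value $b=\phi_{e_j}(a)$. Each $b$ arises from at most one index $j$. The members of a group therefore share a rank, and different groups use independent permutations.

Let $\mathcal G_k$ be generated by the edges and the variables $\sigma_b^{-1}(r)$ with $b\in\Gamma$ and $k<r\le K$. For $k\le K$, everything revealed before the period with $k_t=k$ is $\mathcal G_k$-measurable. Let $Q_k$ count the groups that have rank at most $k$ and have an unused member at the start of that period. Then $Q_k\le k$, and $Q_k$ is $\mathcal G_k$-measurable.

Given $\mathcal G_k$, the ranks of these groups are independent and uniform on $\{1,\dots,k\}$. Thus, for $k\ge2$, we have $Q_{k-1}\le\min\{N,k-1\}$, where $N$ is conditionally binomial with parameters $Q_k$ and $1-1/k$. Monotonicity of $h_{k-1}$ and (11) give
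$$\mathbb E\,h_{k-1}(Q_{k-1})\le\mathbb E\,h_k(Q_k).$$
The reward is $Q_1=h_1(Q_1)$, so its conditional mean is at most $h_K(K)=\frac12+\frac1{2K}$. Together with (14), this gives $\mathrm{OPT}\le1/2+\varepsilon$.

The value of the threshold follows from Theorem 3 and the simulation argument in Theorem 2. $\square$

**Remark 2.** The hardness persists if the decision maker sees only the rates. In the satisfiable case it is enough to keep the labelled workers and then always spend one whose current rate is zero. The exact solutions in [3, Theorems 2 and 3] therefore depend essentially on their fixed-order assumption.

### 2.3. Model C

Without the submartingale condition, keeping a worker is no longer enough: the worker must be used in the right period. Two tokens on one worker may then make incompatible demands. We give each worker a single due date instead, at some cost in the constant.

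The analysis uses the ballot theorem of Takács [15]. If $N_1,\dots,N_n$ are i.i.d. nonnegative integer-valued random variables with sum $N$, then
$$\mathbb P(N_1+\dots+N_j<j\text{ for all }j\le n\mid N)=(1-N/n)^+.\tag{15}$$

**Theorem 5.** *Model C has an efficient policy with ratio $1/e$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, its threshold lies in $[1/e,1/2]$.*

*Proof.* The upper bound follows from Theorem 4. For the policy, solve (12) and order the workers uniformly at random. In period $t$, each worker $i$ who has not yet fallen due does so independently with probability $x_t(i)/y_t(i)$. Assign the task by the first applicable rule:

1. use the first unused worker who falls due in period $t$;
2. use any unused worker who fell due earlier;
3. use the last unused worker in the order.

Fix a path of the economy. The due dates $\tau_i$ are then independent, with $\mathbb P(\tau_i=t)=x_t(i)$. For each pair $(i,t)$, take an independent Poisson process of rate $x_t(i)$ on $(0,\infty)$. Let $v_i$ be the smallest point among the processes of worker $i$, and let $\tau_i$ be the period of the process containing it. The $v_i$ are independent unit exponentials, independent of the due dates. Ordering the workers by increasing $v_i$ therefore reproduces the joint law of the order and the due dates.

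Condition on $(v_i,\tau_i)=(v,t)$ with $v<1$. Let $N_s$ count the workers who precede $i$ and fall due in period $s$. It is at most the number of points below $v$ in the other workers' processes for period $s$. Since $\sum_jx_s(j)=1$, the $N_s$ are jointly dominated by independent Poisson variables of mean $v$.

List the periods with $t$ first and the others in decreasing order. By (15), with probability at least $1-v$, the first $j$ listed counts have sum less than $j$ for every $j$. On this event,
$$N_t=0,\qquad\sum_{r>s}N_r<n-s\quad\text{for all }s<t.$$
If $i$ were used in a period $s<t$, it would be by the third rule. The other $n-s$ unused workers would then all precede $i$ and fall due after $s$, which is a contradiction. So $i$ is unused in period $t$, and it receives the task because $N_t=0$.

On every path, task $t$ thus goes to worker $i$ with probability at least
$$x_t(i)\int_0^1e^{-v}(1-v)\,dv=\frac{x_t(i)}e .$$
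The expected reward is at least $1/e$ times the value of (12). $\square$

## 3. Conclusion

Under $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we have found the best polynomial-time guarantee for two versions of the SSAP with unordered, time-dependent random success rates. The threshold is $1-1/e$ for independent periods, and $1/2$ for explicit scenario trees with submartingale rewards. In both cases the obligation to assign every task causes the hardness. In the second case a single identity, (11), gives both the guarantee and its limit.

Three questions remain. The threshold for unrestricted scenario trees is known only to lie in $[1/e,1/2]$. Theorem 4 applies to general Markov economies, but the policies of Theorems 3 and 5 need the tree of paths, which may be exponentially larger than the chain. Finally, the exponent in the running time of Theorem 1 is a tower whose height grows with $1/\varepsilon$, and a practical policy with the same guarantee would be valuable.
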